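# OPTIMAL CONTROL OF RECURSIVE ESTIMATION UNDER PAIRWISE INDEPENDENT EXCITATION

Claude

*Autonomous unpublished manuscript*

The gains of normalized stochastic approximation are to be fixed in advance when the $n$-dimensional white Gaussian inputs are known only to be pairwise independent. The least worst-case relative mean square error after $T$ steps is shown to be $\min(1,n^{5/4}/T)$. Every control misses this value by a factor $n^{3/4}$ at some horizon, and Markl's control for a fixed positive noise level loses no more. The results hold up to logarithmic factors, for large $n$, horizons between $n$ and a fixed power of $n$, gains in $[0,2]$, and a noise-to-signal ratio of at most one.

## 1. INTRODUCTION

Markl [1] regarded the gain of a stochastic approximation algorithm as a control variable and the mean square error as the state. For white Gaussian inputs he found a control that is *globally optimal*: it gives the smallest error at every time. Marshall and Mickelin [2] later obtained such a schedule for the randomized Kaczmarz method. The assumptions of [1] are written in terms of correlations between two instants. Its state equation, however, needs each input to be independent of the whole past, as it is when the sequence is jointly Gaussian. Dependent inputs have been studied under ergodicity [3], conditional excitation [4] and Markov mixing [5]. Failures of global optimality are known for ill-conditioned independent inputs [6] and for nonsmooth convex problems [7]. These results do not determine what a control can guarantee from the two-time distributions alone.

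We answer this question for normalized stochastic approximation (NSA). Every two inputs are assumed to be distributed exactly as in white Gaussian noise, and nothing is assumed about three or more. Under the restrictions given in the abstract, the worst-case relative errors have the following orders, up to logarithmic factors.

| Estimator | Error after $T$ steps |
|---|---|
| NSA, best control for the horizon $T$ | $\min(1,\,n^{5/4}/T)$ |
| NSA, control of [1], fixed positive noise level | $\min(1,\,n^{2}/T)$ |
| NSA, control of [1], no noise | $\min(1,\,(n^{3}/T)^{1/2})$ |
| Correlation estimator | $n/T$ |

Thus the best control needs about $n^{5/4}$ steps to reduce the error to a small fixed fraction of its initial value, although a number of observations of order $n$ contains enough information. Averaging the estimates does not remove this loss, but independence of every three inputs does. A globally optimal control no longer exists, and the unavoidable price of using one control for all horizons is $n^{3/4}$.

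Three earlier ideas enter the construction. Slowly turning hyperplanes are a known obstacle to projection methods [8]. Narayanan [9] made an unfavourable random walk pairwise independent by mixing it with compensating walks. Alon, Goldreich and Mansour [10] used mixing to turn approximate independence of bits into exact independence. The upper bound uses a dyadic decomposition of Rademacher–Menshov type.

Section 2 gives the model and the basic upper estimate, and Section 3 constructs the unfavourable inputs. Constant gains are treated in Section 4. The main theorems are in Section 5, and Section 6 considers other estimators and stronger independence.

## 2. THE IDENTIFICATION MODEL

We write

- $z_t$ for the $n$-dimensional input, $y_t$ for the output and $\eta_t$ for the noise,
- $b$ for the unknown parameter and $\hat b_t$ for its estimate,
- $d_t=b-\hat b_t$ for the error and $S_t=\mathsf E|d_t|^2$ for its mean square,
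- $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

The system and the estimator NSA are

$$y_t=z_t^{\mathrm T}b+\eta_t,\qquad \hat b_t=\hat b_{t-1}+\varkappa_t\frac{y_t-z_t^{\mathrm T}\hat b_{t-1}}{z_t^{\mathrm T}z_t}\,z_t .\tag{2.1}$$

The initial error $d_0\ne0$ is non-random. A *control* is a non-random sequence $\varkappa=\{\varkappa_t\}$ in $[0,2]$. An excitation $\{z_t\}$ is *admissible* if each $z_t$ has the law $N(0,\sigma_z^2I)$ and every two of the $z_t$ are independent. The noise is independent of the whole excitation, has zero mean and variance $\sigma_\eta^2$, and is uncorrelated in time. We assume that the noise-to-signal ratio satisfies

$$\nu=\frac{\sigma_\eta^2}{\sigma_z^2S_0}\le1 .$$

After rescaling, $\sigma_z=1$, the initial error is a unit vector $e$, and $\sigma_\eta^2=\nu$. Define

$$W_T(\varkappa)=\sup S_T,\qquad W_T^*=\inf_\varkappa W_T(\varkappa),$$

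where the supremum is over admissible excitations. The worst excitation may therefore depend on $\varkappa$, $T$ and $e$. A control is globally optimal if $W_T(\varkappa)=W_T^*$ for all $T$.

Throughout, $A\ge3$ is fixed, $n\ge n_0(A)$, and $n\le T\le n^A$ unless another range is stated. The letters $c,C$ denote positive absolute constants. Put $K=\ln^2n$ and $\varepsilon=K/n$. A quantity is *negligible* if its modulus is at most $\exp(-cK)$. It stays negligible after multiplication by a fixed power of $n$ or $T$.

Let $u_t=z_t/|z_t|$, $P_t=u_tu_t^{\mathrm T}$, $Y_t=P_t-I/n$, and

$$\Phi_{T,s}=(I-\varkappa_TP_T)\cdots(I-\varkappa_{s+1}P_{s+1}),\qquad \Gamma_T=\frac1n\sum_{t\le T}\varkappa_t,\qquad Q_T=\sum_{t\le T}\varkappa_t^2 .$$

Then $\|\Phi_{T,s}\|\le1$, and (2.1) gives

$$S_T=\mathsf E|\Phi_{T,0}e|^2+\nu\sum_{s\le T}\varkappa_s^2\,\mathsf E\frac{|\Phi_{T,s}u_s|^2}{|z_s|^2}.\tag{2.2}$$

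The noise term lies between $0$ and $\nu Q_T/(n-2)$. Independent inputs are admissible and give $\mathsf Ed_T=\prod_{t\le T}(1-\varkappa_t/n)\,e$. Hence

$$W_T(\varkappa)\ge\exp(-4\Gamma_T).\tag{2.3}$$

Every admissible excitation satisfies

$$\mathsf EY_t^2=\frac{n-1}{n^2}\,I,\qquad \mathsf EY_sY_t=0\quad(s\ne t).\tag{2.4}$$

Let $\mu_N$ be the law of one coordinate of a uniform unit vector in $\mathbb R^N$. Its density is $c_N(1-r^2)^{(N-3)/2}$, where $c_N/c_{N-2}=(N-2)/(N-3)$. We use the standard bound

$$\mu_N\{|r|>x\}\le2\exp(-Nx^2/2).\tag{2.5}$$

**Lemma 2.1.** Let the excitation be admissible, let $0\le\varkappa_t\le1$, and put $\alpha_t=\prod_{s\le t}(1-\varkappa_s/n)$. Let $B$ be a non-random $n\times k$ matrix with orthonormal columns. For every $T\ge1$,

$$\mathsf E\|(\Phi_{T,0}-\alpha_TI)B\|^2\le C\ln^2(2T)\,(1+\Gamma_T)\,Q_T\,(k/n)^{3/4}.\tag{2.6}$$

*Proof.* By appending zero gains we may assume $T=2^l$. The matrices $F_t=(\Phi_{t,0}-\alpha_tI)B$ satisfy

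$$F_t=(I-\varkappa_tP_t)F_{t-1}-M_t,\qquad M_t=\varkappa_t\alpha_{t-1}Y_tB.\tag{2.7}$$

For an interval $J$ put $M_J=\sum_{t\in J}M_t$ and $X_J=\sum_{t\in J}\varkappa_tY_t$. Summing over the dyadic intervals of length $2^j$, define $V_j^2=\sum_J\|M_J\|_F^2$ and $Z_j=\sum_J\|X_J\|_F^2$. By (2.4),

$$\mathsf EV_j^2\le Q_Tk/n,\qquad \mathsf EZ_j\le Q_T.\tag{2.8}$$

Fix a realization and a unit vector $\psi$. Put $\psi_t=\Phi_{T,t}^{\mathrm T}\psi$ and $\ell_t=\varkappa_t(u_t^{\mathrm T}\psi_t)^2$. Since $\psi_{t-1}=(I-\varkappa_tP_t)\psi_t$, we have $\ell_t\le|\psi_t|^2-|\psi_{t-1}|^2$, and so $\sum\ell_t\le1$.

The increment of $\psi_t$ over $J$ is $\Delta_J=\sum_{t\in J}\varkappa_t(u_t^{\mathrm T}\psi_t)u_t$. With $\ell_J=\sum_{t\in J}\ell_t$, the Cauchy–Schwarz inequality gives

$$|\Delta_J|^2\le\ell_J\Big\|\sum_{t\in J}\varkappa_tP_t\Big\|\le\ell_J(\Gamma_T+\|X_J\|_F).$$

Also $|\Delta_J|^2\le4$, and $\min(4,x)\le2x^{2/3}$. Hölder's inequality therefore gives, on level $j$,

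$$\sum_J|\Delta_J|^2\le\Gamma_T+2\sum_J(\ell_J\|X_J\|_F)^{2/3}\le\Gamma_T+2Z_j^{1/3}.$$

Call a dyadic interval $J$ *left* if it is the left half of its parent, and let $J^+$ be the right half. The interval $(t,T]$ is the disjoint union of the $J^+$ over all left $J$ containing $t$. Thus

$$-F_T^{\mathrm T}\psi=\sum_tM_t^{\mathrm T}\psi_t=M_{(0,T]}^{\mathrm T}\psi-\sum_{J\text{ left}}M_J^{\mathrm T}\Delta_{J^+}.$$

Apply the Cauchy–Schwarz inequality within each level and then across levels, and maximize over $\psi$. Since also $\|F_T\|^2\le4$, we obtain

$$\|F_T\|^2\le(l+1)\sum_{j=0}^l\Big[(1+\Gamma_T)V_j^2+\min\big(4,\,2V_j^2Z_j^{1/3}\big)\Big].$$

The minimum is at most $3V_j^{3/2}Z_j^{1/4}$, whose mean is at most $3(\mathsf EV_j^2)^{3/4}(\mathsf EZ_j)^{1/4}$. Now (2.8) gives (2.6). □

## 3. AN UNFAVOURABLE EXCITATION

We first define a sequence of directions, called the *trap*, which are orthogonal to a slowly turning vector. Part of the error is carried along with this vector. We then mix the trap with a second process that cancels its pairwise dependence.

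In this section $1\le T\le n^A$. The parameters are integers $L,T_1\in[n,n^{A+1}]$ and a number $\gamma>0$ with

$$K/n\le\gamma^2\le(Kn)^{-1/2}.\tag{3.1}$$

Put $\beta_t=1/4$ for $t\le T_1$ and $\beta_t=0$ afterwards. Let $H=e^\perp$ and $N=n-1$, and let $U$ be the uniform law on the unit sphere of $H$.

A *path* is a sequence of orthonormal pairs $(w_t,w_t')$ in $H$, of one of two kinds.

- *Moving path.* The points $w_0,w_L,w_{2L},\dots$ are independent with law $U$. For $jL<t\le(j+1)L$, the point $w_t$ travels at constant speed along the shorter great arc from $w_{jL}$ to $w_{(j+1)L}$, and $w_t'$ is the unit tangent of that arc at $w_t$.
- *Frozen path.* Here $L\ge T$, and $(w_t,w_t')$ is one uniformly random orthonormal pair, the same for all $t$.

Let $E_t=\operatorname{span}(w_t,w_t')$. Given the path, choose the following variables independently:

- $a_t$ from $\mu_n$ conditioned on $a_t^2\le\varepsilon$;
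- a symmetric sign $\xi_t$;
- a uniform unit vector $g_t$ in $H\cap E_t^\perp$.

Put

$$\tau_t=\frac{\beta_ta_t}{\sqrt{1-a_t^2}},\qquad q_t=-\tau_tw_t+\gamma\xi_tw_t',\qquad x_t=q_t+\sqrt{1-|q_t|^2}\;g_t .$$

The directions of the trap are

$$u_t=a_te+\sqrt{1-a_t^2}\;x_t.\tag{3.2}$$

We have $\tau_t^2\le a_t^2/8\le\varepsilon$ and $|q_t|^2\le2\gamma^2$. The direction $u_t$ is orthogonal to $v_t=\beta_te+w_t$. Given $a=(a_t)$, the law of $(x_t)$ is *invariant*: it is unchanged when one orthogonal map of $H$ is applied to all the $x_t$.

**Lemma 3.1.** Suppose that the path is frozen, or that $\varkappa_t\gamma^2L^2\ge400T$ for all $t\le T$. In the trap let $\bar d_t=\mathsf E\{\Phi_{t,0}e\mid\text{path}\}$.

1) If $T_1\le T$, then $|\bar d_T|\ge c\min(1,\Gamma_{T_1})$.

2) If $T_1\ge T$, then $e^{\mathrm T}\bar d_t\ge1/34$ for all $t\le T$.

*Proof.* Given the path, the directions are independent. Hence $\bar d_t=(I-\varkappa_t\Sigma_t)\bar d_{t-1}$, where $\Sigma_t=\mathsf E\{P_t\mid\text{path}\}$. Put $\lambda=\mathsf Ea_t^2\in[1/(2n),1/n]$. Then $\Sigma_t$ is the sum of

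$$\lambda(e-\beta_tw_t)(e-\beta_tw_t)^{\mathrm T}+(1-\lambda)\gamma^2w_t'w_t'^{\mathrm T}$$

and a multiple, between $0$ and $1/(n-3)$, of the projection onto $H\cap E_t^\perp$. In particular,

$$\Sigma_tv_t=0,\qquad \Sigma_te=\lambda(e-\beta_tw_t),\qquad \tfrac12\gamma^2w_t'w_t'^{\mathrm T}\preceq\Sigma_t\preceq\tfrac12I.\tag{3.3}$$

Let $\bar\alpha_t=\prod_{s\le t}(1-\lambda\varkappa_s)$ and $\Psi_{t,s}=(I-\varkappa_t\Sigma_t)\cdots(I-\varkappa_{s+1}\Sigma_{s+1})$. Induction gives

$$\bar d_t=\bar\alpha_te+\sum_{s\le t}\beta_s(\bar\alpha_{s-1}-\bar\alpha_s)\Psi_{t,s}w_s.\tag{3.4}$$

We claim that $v_t^{\mathrm T}\Psi_{t,s}w_s\ge1/2$ for $s\le t\le T$. Put $\psi_j=\Psi_{j,s}w_s$. By (3.3), $|\psi_j|\le1$ and

$$v_t^{\mathrm T}\psi_t-1=\sum_{j=s+1}^t(v_j-v_{j-1})^{\mathrm T}\psi_{j-1}.$$

The change of $\beta_j$ contributes at most $1/4$ in modulus, which settles the frozen case. On a moving path, $w_{j-1}$ lies in $E_j$ at an angle of at most $\pi/L$ from $w_j$. The motion therefore contributes at most

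$$\frac{\pi^2T}{2L^2}+\frac\pi L\sum_j|w_j'^{\mathrm T}\psi_{j-1}|.\tag{3.5}$$

By (3.3) and the hypothesis,

$$|\psi_{j-1}|^2-|\psi_j|^2\ge\varkappa_j\psi_{j-1}^{\mathrm T}\Sigma_j\psi_{j-1}\ge\frac{200T}{L^2}(w_j'^{\mathrm T}\psi_{j-1})^2 .$$

The left sides sum to at most $1$. By the Cauchy–Schwarz inequality and $L^2\ge200T$, the expression (3.5) is at most $\pi^2/400+\pi/\sqrt{200}<1/4$. This proves the claim.

In case 1), formula (3.4) gives $v_T^{\mathrm T}\bar d_T\ge(1-\bar\alpha_{T_1})/8$. Since $\bar\alpha_{T_1}\le\exp(-\Gamma_{T_1}/2)$ and $|v_T|\le2$, the assertion follows.

In case 2), it gives $v_t^{\mathrm T}\bar d_{t-1}=v_t^{\mathrm T}\bar d_t\ge1/8$. Since $\Sigma_te=\lambda(\frac{17}{16}e-\frac14v_t)$,

$$e^{\mathrm T}\bar d_t\ge\big(1-\tfrac{17}{16}\lambda\varkappa_t\big)\,e^{\mathrm T}\bar d_{t-1}+\tfrac1{32}\lambda\varkappa_t .$$

The bound $1/34$ follows by induction. □

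**Lemma 3.2.** In the trap fix $a$ and $s<t$. The law of $x_s^{\mathrm T}x_t$ differs negligibly in total variation from $(1+h_{st})\mu_N$, for a function $h_{st}$ with $\int h_{st}\,d\mu_N=0$ and

$$|h_{st}|\le C\big(Kn\gamma^4+K^{3/2}n^{-1/2}\,\mathbf 1_{t\le T_1}\big),\qquad \Big|\int r\,h_{st}(r)\,d\mu_N\Big|\le|\tau_s\tau_t|+\text{negligible}.\tag{3.6}$$

If $t-s\ge2L$, one may take $h_{st}=0$. The bounds are uniform in $a$.

*Proof.* If $t-s\ge2L$, the two instants belong to arcs with no common endpoint. Then $x_s$ and $x_t$ are independent with law $U$.

Otherwise let $\Pi$ be the projection onto $E_t$, and let $G$ be the event $|\Pi g_s|^2\le\varepsilon$. By (2.5), its complement has negligible probability. Given everything except $g_t$, the product $x_s^{\mathrm T}x_t$ has the law of $\delta+R\zeta$, where

$$\zeta\sim\mu_{N-2},\qquad \delta=x_s^{\mathrm T}q_t,\qquad R^2=(1-|q_t|^2)(1-|\Pi x_s|^2).$$

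On $G$ we have $|\Pi x_s|\le(\sqrt2+1)\gamma$, so that $|\delta|\le4\gamma^2$ and $0\le1-R^2\le8\gamma^2$.

On $G$ and for $r^2\le\varepsilon$, the density of $\delta+R\zeta$ with respect to $\mu_N$ is

$$\varphi(r)=\frac{c_{N-2}}{c_NR(1-r^2)}\Big(1-\frac D{1-r^2}\Big)^{(N-5)/2},\qquad D=\frac{(r-\delta)^2}{R^2}-r^2 .$$

Since $r^2\le\gamma^2$, we have $D=-2r\delta+O(\gamma^4)$. Since $1/n\le\gamma^2\le n\gamma^4$, it follows that $\ln\varphi=(N-5)r\delta+O(n\gamma^4)$. By (3.1), $|(N-5)r\delta|\le4\sqrt{Kn}\,\gamma^2\le4$. Hence

$$\varphi(r)=1+(N-5)r\delta+O(Kn\gamma^4).\tag{3.7}$$

The event $G$ is unchanged by a sign change of $\xi_s$, $\xi_t$ or $g_s$. Therefore

$$|\mathsf E\,\delta\mathbf 1_G|=|\tau_s\tau_t\,\mathsf E\,w_s^{\mathrm T}w_t\mathbf 1_G|\le\varepsilon\,\mathbf 1_{t\le T_1}.$$

Define $h^0(r)=\mathsf E\{\varphi(r)\mathbf 1_G\}-1$ for $r^2\le\varepsilon$, and $h^0(r)=0$ elsewhere. By (3.7), $h^0$ obeys the first bound in (3.6).

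On $G$ we have $|\delta|\le\sqrt\varepsilon/2$. So the event $(x_s^{\mathrm T}x_t)^2>\varepsilon$ has negligible probability, and $\mu_N\{r^2>\varepsilon\}$ is negligible as well. Thus $(1+h^0)\mu_N$ differs negligibly from the law of $x_s^{\mathrm T}x_t$, and $\int h^0d\mu_N$ is negligible. Take $h_{st}=h^0-\int h^0d\mu_N$. The second bound in (3.6) follows from $\mathsf Ex_s^{\mathrm T}x_t=\tau_s\tau_t\,\mathsf Ew_s^{\mathrm T}w_t$. □

**Lemma 3.3.** Let $\mathsf P$ be an invariant law of $T$ unit vectors in $H$. Suppose that the inner product of every two of them has a law within total variation distance $\delta$ of $\mu_N$. Then within distance $T^4\delta$ of $\mathsf P$ there is a law under which the vectors are uniform and pairwise independent.

*Proof.* We may assume $T\ge2$. Put $M=\binom T2$. For a pair of indices $\pi$, let $\mathsf P_\pi$ be the corresponding marginal. All invariant laws of two unit vectors have the same conditional law given the inner product. Hence the minimum $\mathsf P_\pi\wedge U^2$ has mass at least $1-\delta$. Its density $f_\pi\le1$ with respect to $\mathsf P_\pi$ can be taken as a function of the inner product.

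The measure $\mathsf P'=\mathsf P\prod_\pi f_\pi$ is invariant and has mass $1-\rho$, with $\rho\le M\delta$. Each $D_\pi=U^2-\mathsf P'_\pi$ is a nonnegative invariant measure of mass $\rho$, so both its marginals equal $\rho U$.

Let $\mathsf R_\pi$ be the product of $D_\pi$ on the pair $\pi$ and of $U$ on every other coordinate. Its marginal is $D_\pi$ on $\pi$ and $\rho U^2$ on every other pair. Therefore all pair marginals of

$$\frac{\mathsf P'+\sum_\pi\mathsf R_\pi}{1+(M-1)\rho}$$

equal $U^2$. Both this law and $\mathsf P$ dominate $\mathsf P'/(1+(M-1)\rho)$, whose mass is at least $1-M\rho\ge1-T^4\delta$. □

**Theorem 3.1.** There is an absolute constant $c_1>0$ with the following property. For any trap as above, put

$$p=c_1\min\Big\{\frac n{\min(L,T_1)},\ \frac1{KL\gamma^4}\Big\}.\tag{3.8}$$

Then there is an admissible excitation such that, for every measurable $f$ with values in $[0,1]$,

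$$\mathsf Ef(u_1,\dots,u_T)\ge p\,\mathsf E_{\rm trap}f(u_1,\dots,u_T)-\text{negligible}.\tag{3.9}$$

Its lengths $|z_t|$ are mutually independent and independent of all the directions.

*Proof.* *Step 1: random groups of instants.* Put $m=\lfloor c_0n\rfloor$, where the small absolute constant $c_0$ is fixed in Step 2. Put $L_1=\min(L,T_1)$, and choose $\ell=2L$ or $\ell=2L_1$ with equal probabilities.

Cut the integers into consecutive blocks of length $m\lceil2\ell/m\rceil\in[2\ell,3\ell]$, with a uniformly random offset. Split each block uniformly at random into groups of size $m$, and intersect the groups with $[1,T]$. Two instants at distance at most $\ell$ share a block with probability at least $1/2$. Hence, for $0<t-s<2L$, the probability $\theta_{st}$ that $s$ and $t$ share a group satisfies

$$\theta_{st}\ge cn/L,\qquad\text{and}\qquad\theta_{st}\ge cn/L_1\ \text{ if }t\le T_1.\tag{3.10}$$

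*Step 2: the compensating process.* Draw $a$ as in the trap, independently of the groups. Put

$$\tilde h_{st}=\frac{p}{(1-p)\theta_{st}}\,h_{st}$$

for $t-s<2L$, and $\tilde h_{st}=0$ otherwise. By (3.8) and (3.10), the factor in front of $h_{st}$ is at most $Cc_1/(Kn\gamma^4)$. When $t\le T_1$ it is also at most $Cc_1$. If $c_1$ is small enough in terms of $c_0$, then (3.6) gives

$$|\tilde h_{st}|\le1,\qquad \Big|\int r\,\tilde h_{st}\,d\mu_N\Big|\le|\tau_s\tau_t|+\text{negligible}.\tag{3.11}$$

Given $a$ and the groups, form for each group $J$ a symmetric matrix $X=(X_{st})_{s,t\in J}$ with zero diagonal. Its entries above the diagonal are independent, with laws $(1-\tilde h_{st})\mu_N$. Let $\bar X$ be its conditional mean. We show that $I+X$ is positive semidefinite except with negligible probability.

By (2.5) and (3.11), the entries of $X-\bar X$ have subgaussian norm at most $C/\sqrt n$. We use [11, Corollary 4.4.8]: a symmetric matrix of order at most $m$, whose entries on and above the diagonal are independent, centred and of subgaussian norm at most $\sigma$, has norm at most $C\sigma(\sqrt m+x)$ with probability at least $1-4\exp(-x^2)$. Take $x=\sqrt m$, and fix $c_0$ so small that the resulting bound on $\|X-\bar X\|$ is at most $1/2$.

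Next, (3.11) gives

$$\|\bar X\|\le\|\bar X\|_F\le\tfrac18\sum_{s\in J}a_s^2+\text{negligible}.$$

The terms $a_s^2$ are independent, lie in $[0,\varepsilon]$ and have total mean at most $1$. By Hoeffding's inequality, their sum exceeds $2$ with probability at most $\exp(-2n/K^2)$. Outside this event $\|\bar X\|\le1/2$.

Let $\omega(a)$ be the probability, given $a$, that $I+X$ fails to be positive semidefinite for some group. A union bound shows that $\mathsf E\omega(a)$ is negligible. Replace each failing $X$ by $0$.

Now choose unit vectors $(x_s)_{s\in J}$ in $H$ with Gram matrix $I+X$. Apply to each group its own independent, Haar distributed orthogonal map of $H$. The resulting process is invariant, and vectors in different groups are independent with law $U$. Given $a$, the law of $x_s^{\mathrm T}x_t$ is therefore within $\omega(a)$ of

$$(1-\theta_{st}\tilde h_{st})\mu_N=\Big(1-\frac p{1-p}h_{st}\Big)\mu_N.$$

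*Step 3: mixing and correction.* Given $a$, take $(x_t)$ from the trap with probability $p$ and from Step 2 with probability $1-p$. The terms $h_{st}$ cancel. By Lemma 3.2, every inner product then has a law within $\delta(a)$ of $\mu_N$, where $\mathsf E\delta(a)$ is negligible.

Apply Lemma 3.3 for each $a$; the densities in its proof can be chosen measurably in $a$. This changes the joint law of $a$ and $(x_t)$ by at most $T^4\mathsf E\delta(a)$, which is negligible.

Finally, draw the $a_t$ independently from $\mu_n$ without conditioning. If all $a_t^2\le\varepsilon$, use the process just constructed. Otherwise, which has negligible probability, take the $x_t$ independent with law $U$. For every $a$, each pair $(x_s,x_t)$ now has exactly the law $U^2$. The directions (3.2) are thus uniform and pairwise independent, and they satisfy (3.9). Multiply them by independent lengths with the $\chi_n$ law, and continue after time $T$ with independent Gaussian inputs. □

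In all applications below, $p$ is at least a fixed negative power of $n$. The negligible term in (3.9) can then be absorbed in the constant.

## 4. THE CONSTANT CONTROL

A small constant gain, chosen for the horizon, gives the following guarantee.

**Theorem 4.1.** If $T\ge n^{5/4}$ and $\varkappa_t\equiv n\ln T/T$, then

$$W_T(\varkappa)\le C\,\frac{n^{5/4}\ln^5T}{T}.$$

*Proof.* The gain is at most $1$. We have $\Gamma_T=\ln T$, $Q_T=n^2\ln^2T/T$ and $\alpha_T\le1/T$. Lemma 2.1 with $B=e$ bounds the first term of (2.2) as required. The noise term is at most $Cn\ln^2T/T$. □

Without noise, the optimal control of [1] is the unit gain. For independent inputs it gives $S_T=(1-1/n)^T$. For admissible inputs its error can stay above a fixed positive level for nearly $n^3$ steps.

**Theorem 4.2.** If $\nu=0$ and $\varkappa_t\equiv1$, then

$$c\min\Big\{1,\frac{(n^3/T)^{1/2}}{\ln^6n}\Big\}\le W_T(\varkappa)\le\min\big\{1,\ C(n^3/T)^{1/2}\ln^{3/2}T\big\}.$$

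*Proof.* For the lower bound take a moving path with $\gamma^2=K/n$, $T_1=n$ and $L=\lceil20\sqrt{nT}\rceil$. Lemma 3.1 and Jensen's inequality give $\mathsf E_{\rm trap}|\Phi_{T,0}e|^2\ge c$. Apply Theorem 3.1, in which $p=c_1\min\{1,n^2/(K^3L)\}$.

For the upper bound we use [8, Theorem 1]. If the sum of $L$ rank-one orthogonal projections $P_t$ has its spectrum in $[\lambda_-,\lambda_+]$, with $\lambda_->0$, then the product of the matrices $I-P_t$ has squared norm at most

$$1-\lambda_-\big/\big(1+\tfrac12\lambda_+\log_2(2L)\big)^2 .$$

Put $l=\log_2(2T)$ and now take $L=\lfloor\sqrt{nT}/(5l^{3/2})\rfloor$. Consider $\lfloor T/L\rfloor$ consecutive windows of length $L$. Call a window good if $\|\sum Y_t\|\le L/(2n)$ on it. By (2.4), a window fails to be good with probability at most $4n^2/L$. So at least half of the windows are good, except with probability $8n^2/L$.

On a good window we may take $\lambda_-=L/(2n)$ and $\lambda_+=3L/(2n)$, and necessarily $\lambda_+\ge1$. Its product therefore has squared norm at most $1-2n/(9Ll^2)$. Hence

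$$S_T\le\frac{8n^2}L+\exp\Big(-\frac{nT}{18L^2l^2}\Big)\le\frac{8n^2}L+\frac1T .$$

Together with $S_T\le1$, this is the asserted bound. □

## 5. THE OPTIMAL CONTROL

No time-varying control improves the order of Theorem 4.1 by more than a logarithmic factor.

**Theorem 5.1.** Under the assumptions of Section 2,

$$c\min\Big\{1,\frac{n^{5/4}}{T\sqrt{\ln n}}\Big\}\le W_T^*\le\min\Big\{1,\ C\,\frac{n^{5/4}\ln^5T}T\Big\}.\tag{5.1}$$

*Proof.* The upper bound follows from Theorem 4.1 and from the zero control.

For the lower bound fix a control, and call $t\le T$ *active* if $\varkappa_t\ge n/T$. If no instant is active, (2.3) suffices. Otherwise consider, on the subsequence of active instants, the trap with a moving path and

$$\gamma^2=(Kn)^{-1/2},\qquad T_1=T,\qquad L=\max\big\{n,\ \lceil20\,T(K/n)^{1/4}\rceil\big\}.$$

Then $\varkappa_t\gamma^2L^2\ge400T$ at every active instant, and (3.8) becomes $p=c_1n/L$.

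At the other instants use independent Gaussian inputs, independent of all the rest. Each of them multiplies the conditional mean of the error by the scalar $1-\varkappa_t/n$. The product of these scalars is at least $(1-1/T)^T\ge1/4$. Part 2) of Lemma 3.1 therefore gives

$$\mathsf E_{\rm trap}\,e^{\mathrm T}\Phi_{t,0}e\ge\frac1{136}\qquad(0\le t\le T).\tag{5.2}$$

Now replace the trap by the admissible excitation of Theorem 3.1. Let $f$ be the conditional mean of $|\Phi_{T,0}e|^2$ given the active directions. From (2.2), (3.9) and (5.2) we get $S_T\ge cn/L$, which is the lower bound in (5.1). □

The control of Theorem 4.1 depends on the horizon, and this cannot be avoided. Gains large enough to reduce the error early also allow part of it to be moved into a direction that stays unexcited for $n$ times as long.

**Theorem 5.2.** Let $n^2\le T_1\le n^{A-1}$ and $T_2=nT_1$. Every control satisfies

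$$W_T(\varkappa)\ge\frac{cn^2}{T\ln^6n}\quad\text{for at least one }T\in\{T_1,T_2\}.\tag{5.3}$$

In particular,

$$\max_{T\in\{n^2,\,n^3\}}\frac{W_T(\varkappa)}{W_T^*}\ge\frac{cn^{3/4}}{\ln^{11}n},\tag{5.4}$$

and no globally optimal control exists.

*Proof.* If $\Gamma_{T_1}\le1$, then (2.3) gives (5.3) at $T_1$.

Otherwise take a frozen path with $L=T=T_2$ and $\gamma^2=K/n$. Part 1) of Lemma 3.1 gives $\mathsf E_{\rm trap}|\Phi_{T_2,0}e|^2\ge c$. In Theorem 3.1 we have $p=c_1n^2/(K^3T_2)$, which gives (5.3) at $T_2$.

Inequality (5.4) follows by taking $T_1=n^2$ and using (5.1). □

In our normalization, the control of [1, Theorem 5.1] is

$$\varkappa_1^*=\frac{n-2}{n-2+n\nu},\qquad \varkappa_t^*=\frac{n-\varkappa_{t-1}^*}{n-\varkappa_{t-1}^{*2}}\,\varkappa_{t-1}^* .\tag{5.5}$$

At a fixed positive noise level, it attains the limit set by Theorem 5.2 up to logarithmic factors.

**Theorem 5.3.** Let $0<\nu\le1$, and let $C_\nu$ denote constants depending only on $\nu$. Then

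$$c\min\Big\{1,\frac{n^2}{T\ln^6n}\Big\}\le W_T(\varkappa^*)\le C_\nu\min\Big\{1,\frac{n^2\ln^2T}T\Big\}.\tag{5.6}$$

Consequently $W_T(\varkappa^*)\le C_\nu n^{3/4}(\ln T)^{5/2}\,W_T^*$ for all $n\le T\le n^A$.

*Proof.* From (5.5),

$$1+\nu\le\frac1{\varkappa_1^*}\le3,\qquad \frac1{\varkappa_t^*}-\frac1{\varkappa_{t-1}^*}=\frac{1-\varkappa_{t-1}^*}{n-\varkappa_{t-1}^*}.$$

The gains therefore decrease, and the last difference lies in $[\nu/(2n),1/n]$. Hence

$$\frac n{3n+t}\le\varkappa_t^*\le\min\Big\{1,\frac{2n}{\nu(n+t)}\Big\}.\tag{5.7}$$

In particular $\Gamma_n\ge1/4$. Lemma 3.1 and Theorem 3.1, for a frozen path with $T_1=n$, $L=T$ and $\gamma^2=K/n$, give the lower bound.

For the upper bound fix $0\le s\le T$ and put $t_j=\lfloor T/2^j\rfloor$. Let $k$ be the number of $j\ge0$ with $t_{j+1}\ge s+n^2$, so that $2^{-k}\le2(s+n^2)/T$.

For $j<k$, apply Lemma 2.1 with $B=I$ to the interval $(t_{j+1},t_j]$. By (5.7), the quantities in that lemma satisfy

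$$\alpha\le\frac{3n+t_{j+1}}{3n+t_j}\le0.55,\qquad \Gamma\le C_\nu,\qquad Q\le C_\nu2^jn^2/T .$$

By Markov's inequality, the event $\|\Phi_{t_j,t_{j+1}}\|>0.6$ has probability at most $C_\nu2^jn^2\ln^2T/T$.

If $j$ is the smallest index for which this event occurs, then $\|\Phi_{T,s}\|^2\le0.36^j$. If it occurs for no $j<k$, then $\|\Phi_{T,s}\|^2\le0.36^k$. Thus

$$\mathsf E\|\Phi_{T,s}\|^2\le0.36^k+C_\nu\frac{n^2\ln^2T}T\sum_{j\ge0}0.72^j\le C_\nu\frac{s+n^2\ln^2T}T.\tag{5.8}$$

In (2.2), the events $|z_s|^2<n/2$ make a negligible contribution. This follows from the Cauchy–Schwarz inequality, because they have probability at most $\exp(-cn)$ and $\mathsf E|z_s|^{-4}\le1$. Outside these events use $|z_s|^{-2}\le2/n$.

By (5.7), $Q_T\le C_\nu n$ and $\sum_{s\le T}s\varkappa_s^{*2}\le C_\nu n^2\ln T$. Substituting (5.8) in (2.2) gives $S_T\le C_\nu n^2\ln^2T/T$. Also $S_T\le1+Q_T/(n-2)\le C_\nu$. This proves (5.6), and the last assertion follows from (5.1). □

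## 6. SOME GENERALISATIONS

The following results show where the factor $n^{1/4}$ in Theorem 5.1 comes from.

1) It is removed neither by averaging the estimates, as in [12], nor by passing to the standard stochastic approximation (SSA) of [1],

$$\hat b_t=\hat b_{t-1}+\varkappa_t(y_t-z_t^{\mathrm T}\hat b_{t-1})z_t .$$

**Theorem 6.1.** Let $\hat b_t$ be generated by NSA with any control, or by SSA with non-random gains in $[0,1/(n+2)]$. Let $\varrho_0,\dots,\varrho_T$ be non-random nonnegative weights with sum $1$. For some admissible excitation, the mean square error of $\sum_t\varrho_t\hat b_t$ is at least $c\min\{1,n^{5/4}/(T\sqrt{\ln n})\}$.

*Proof.* Given the inputs, the mean error is $\sum_t\varrho_t\Phi_{t,0}e$. For NSA, (5.2) holds at every $t$. The proof of Theorem 5.1 thus applies with this sum in place of $\Phi_{T,0}e$.

The estimator SSA is NSA with gains $\varkappa_t|z_t|^2$. Call $t$ active if $\varkappa_t\ge2/T$, and use the same construction. The lengths are independent of the directions. With probability at least $1/2$, all $|z_t|^2$ with $t\le T$ lie in $[n/2,2n]$. Condition on such lengths. The gains then lie in $[0,2]$, are at least $n/T$ at active instants, and are at most $4n/T$ at the others. The argument is unchanged, except that the factor $1/4$ becomes $(1-4/T)^T\ge\exp(-8)$. □

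2) The factor disappears when every three inputs are independent.

**Theorem 6.2.** Let the excitation be admissible, with every three inputs independent. If $\varkappa_t\equiv\varkappa=n\ln T/T\le1$, then NSA has $S_T\le Cn\ln^3T/T$.

*Proof.* Use (2.7) with $B=e$, and put $\bar M_t=\sum_{s\le t}M_s$ and $G_t=F_t+\bar M_t$. Then

$$G_t=(I-\varkappa P_t)G_{t-1}+\varkappa P_t\bar M_{t-1}.$$

Only the component along $u_t$ changes, and it is replaced by a convex combination. Hence $|G_t|^2\le|G_{t-1}|^2+\varkappa|P_t\bar M_{t-1}|^2$.

Independence of triples and (2.4) give $\mathsf E|P_t\bar M_{t-1}|^2=\mathsf E|\bar M_{t-1}|^2/n\le Q_T/n^2$. So $\mathsf E|G_T|^2\le\Gamma_TQ_T/n$, and $\mathsf E|F_T|^2\le2(1+\Gamma_T)Q_T/n$. Conclude as in Theorem 4.1. □

3) The factor is not due to a lack of information in the data. Consider the correlation estimator, which computes every residual from the initial estimate:

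$$\tilde b_T=\hat b_0+\frac nT\sum_{t\le T}\frac{y_t-z_t^{\mathrm T}\hat b_0}{z_t^{\mathrm T}z_t}\,z_t .$$

Its error is $-\frac nT\sum_t(Y_te+\eta_tu_t/|z_t|)$. By (2.4), every admissible excitation gives

$$\mathsf E|b-\tilde b_T|^2=\frac{n-1}T+\frac{\nu n^2}{(n-2)T}\le\frac{3n}T .$$

The loss in Theorem 5.1 therefore comes from feeding the current estimate back into the residual.

## 7. CONCLUSION

The two-time distributions of the excitation do not determine the trajectory of stochastic approximation. If only these distributions are known, the best guarantee at a prescribed horizon has order $\min(1,n^{5/4}/T)$. A control intended for all horizons loses a further factor $n^{3/4}$. In this second sense, Markl's control for noisy systems remains optimal up to logarithmic factors.

The powers of the logarithms have not been determined, and horizons beyond a fixed power of $n$ have not been treated. The unfavourable excitations depend on the initial error and the horizon, may depend on the control, and are not strictly stationary. The lower bounds do not cover gains chosen by feedback from the observed outputs.
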